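# The Price of Norm Control in Agnostic Learning of Arbitrarily Biased ReLUs

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a regression model can be controlled by a hard bound, a bound with slack, or a penalty. For one ReLU with arbitrary bias, Gaussian inputs, and arbitrary label noise, we show that these choices have different statistical query (SQ) complexities. A $(1+\eta)$-approximation scheme that obeys the bound exactly has optimal dimension exponent $\Theta(\eta^{-1}\log^{-3/4}(1/\eta))$. This exponent was previously known only to lie between $\eta^{-1/2}$ and $\eta^{-2}$. With weight decay in place of the bound, the optimal exponent is $\Theta(\eta^{-2/3}\log^{-5/12}(1/\eta))$. We also determine the exponent for every slack factor between one and two, including its dependence on the norm bound and the additive error. The algorithms are deterministic, and the SQ lower bounds are unconditional. Both come from measuring how much a ReLU gains when one of its directions is frozen and its scale is reoptimized.

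## 1 Introduction

Neural networks are usually fitted with some control on their weights. For convex objectives, a norm constraint and a norm penalty describe the same family of solutions, and the choice is largely one of convenience. Squared loss is already nonconvex for a single rectified linear unit (ReLU). We ask whether the choice then changes the cost of learning.

We work in the agnostic model with Gaussian inputs. Let $X\sim\mathcal N(0,I_d)$, and let $Y$ be any label with $\mathbb EY^2\le1$. Define

$$f_{w,b}(X)=(w^TX+b)_+,\qquad R(f)=\mathbb E(Y-f(X))^2,\qquad \mathrm{OPT}_W=\inf_{\|w\|\le W,\ b\in\mathbb R}R(f_{w,b}).$$

An approximation scheme must reach risk $(1+\eta)\mathrm{OPT}_W+\varepsilon$. Its *dimension exponent* is the power of $d$ in its query count and inverse tolerance, with the other parameters fixed.

Anonymous (2027) gives such a scheme with exponent $O(\eta^{-2})$, whose output satisfies $\|w\|\le W$ exactly. The exponent improves to $O(\eta^{-5/3})$ if an optimum lies strictly inside the ball. This suggests a question that is separate from properness: *if the output must be one ReLU in any case, what does it cost to control its norm?*

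### 1.1 Our Results

Throughout, $\eta\in[0,1]$, $\varepsilon\in(0,1]$, and $\gamma=\eta+\varepsilon$. The first theorem lets the output exceed the bound by a factor $1+\kappa$.

**Theorem 1.1 (Norm bound with slack).** *For $W>0$ and $\kappa\in[0,1]$, put*

$$\Lambda=\log\Big(16+\frac{W^2}{\varepsilon}\Big),\qquad \lambda=\gamma+\kappa+\frac1{\Lambda\log\Lambda},\qquad K=\frac1{\sqrt{\gamma\lambda}\,\log^{3/4}(16/\lambda)}.\tag{1}$$

*Consider the task of returning a ReLU with $\|w\|\le(1+\kappa)W$ and risk at most $(1+\eta)\mathrm{OPT}_W+\varepsilon$.*

*(a) A deterministic SQ algorithm solves it with inverse tolerance $d^{O(K)}\mathrm{poly}(W,1/\varepsilon)$. Its query count and arithmetic cost are $2^{\mathrm{poly}(1/\gamma)}d^{O(K)}\mathrm{poly}(W,1/\varepsilon)$.*

*(b) Suppose $\gamma\le c$, $W^2\ge C\varepsilon$, and $d$ is sufficiently large in terms of the other parameters. Every randomized SQ algorithm that succeeds with probability $1/2$ makes at least $2^{c\sqrt d}$ queries or uses tolerance at most $d^{-cK}$.*

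Here $c$, $C$, and all polynomial degrees are absolute constants. Three cases show the content of (1).

- For $\kappa=0$ and $\varepsilon\to0$, the exponent is $\Theta(\eta^{-1}\log^{-3/4}(1/\eta))$. This determines the best dependence of the exponent on $\eta$, which Anonymous (2027) left open.
- For $\kappa=\eta^s$ with $0\le s\le1$ and $\varepsilon\to0$, it is $\widetilde\Theta(\eta^{-(1+s)/2})$. Removing the last one percent of slack therefore nearly squares the exponent.
- For additive error with $W=1$ and $\eta=\kappa=0$, it is $\Theta\big(\sqrt{\log(1/\varepsilon)/\varepsilon}\,/(\log\log(1/\varepsilon))^{1/4}\big)$.

A penalty gives a third exponent, strictly between those of the exact bound and of constant slack.

**Theorem 1.2 (Weight decay).** *For $\mu>0$, consider minimizing $R(f_{w,b})+\mu\|w\|^2$ over all ReLUs, within factor $1+\eta$ and additive error $\varepsilon$. Put*

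$$K=\gamma^{-2/3}\log^{-5/12}(16/\gamma).\tag{2}$$

*Part (a) of Theorem 1.1 holds for this task with $W=\mu^{-1/2}$. The conclusion of part (b) holds whenever $\gamma\le c$, $\mu\le e^{-1/\gamma}$, and $d$ is sufficiently large.*

### 1.2 Main Ideas

Fix a candidate direction and freeze the comparator's remaining Gaussian coordinate. Each resulting *slice* is a ReLU along the candidate direction, with a shifted bias. We find a direction along which the average slice is nearly as good as the comparator. Degree-$k$ moments of the positive and negative parts of the residual, combined with one-sided polynomials, make the loss proportional to $1/k$.

The slices have different $L^2$ norms, so they cannot all be optimal when rescaling is free. Choosing and rescaling a slice recovers part of the loss. A norm bound limits upward rescaling, and a penalty dampens the differences between slices. Two sharp inequalities for the recovered amount give (1) and (2).

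For the lower bounds, we make the objective nearly flat on an interval of biases. A ReLU can then tilt into an irrelevant direction almost for free, and noise near its kink rewards one hidden direction. The logarithms arise because nearly all slices must stay in the flat interval.

### 1.3 Related Work

Table 1 compares dimension exponents under the normalization $\mathbb EY^2\le1$.

**Table 1:** Gaussian ReLU regression. Exponents in $\eta$ are worst case over the other parameters.

| Work | Setting | Exponent |
|---|---|---|
| *Algorithms* | | |
| Diakonikolas et al. (2021a) | Homogeneous comparator, additive error | $O(\varepsilon^{-4/3})$ |
| Guo & Vijayaraghavan (2025) | Arbitrary bias, constant factor | $O(1)$ |
| Anonymous (2027) | Exact bound | $O(\eta^{-2})$; down to $O(\eta^{-4/3})$ under promises |
| *Barrier* | | |
| Diakonikolas et al. (2021b) | Any output | $\Omega(\eta^{-1/2})$ |
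| *Matching bounds* | | |
| Theorem 1.1 | Exact bound | $\Theta(\eta^{-1}\log^{-3/4}(1/\eta))$ |
| Theorem 1.2 | Weight decay | $\Theta(\eta^{-2/3}\log^{-5/12}(1/\eta))$ |

**Lower bounds.** Diakonikolas et al. (2021b) relate SQ hardness to $L^1$ polynomial approximation. They state an exponent $\Omega(1/\epsilon)$ for excess root-mean-square error $\epsilon$, with no bound on the label scale. For normalized labels, their correlation $1/k$ lowers the risk by order $1/k^2$, which gives the table entry. Diakonikolas et al. (2023) prove related hardness under LWE. These arguments apply to arbitrary outputs, so they cannot detect the cost of a constraint.

Our construction uses hidden directions (Diakonikolas et al., 2017), moment matching conditional on a visible subspace (Diakonikolas et al., 2025a;b), and the counting argument of Szörényi (2009). The flat objectives are the new ingredient.

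**Algorithmic context.** Diakonikolas et al. (2020) give an improper scheme for homogeneous ReLUs. Gradient matrices and averaging over a discarded coordinate come from Diakonikolas et al. (2021a). Tikhonov & Vasilyan (2026) combine them with $L^1$ approximation for halfspaces. Iterating conditional moment tests is due to Diakonikolas et al. (2025a;b).

From Anonymous (2027) we take histogram–Hermite features and the two facts stated in Section 2. We also use higher moments for list decoding (Diakonikolas et al., 2018), Fourier mollification (Diakonikolas et al., 2010), and the link between moment matching and one-sided polynomials (Gollakota et al., 2023). The gain from rescaling parallels the statistical role of convexity in Lee et al. (1998).

## 2 Preliminaries

**Notation and Gaussian estimates.** Norms are Euclidean for vectors and $L^2$ for functions. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $d\ge2$. Write $\phi$ and $\overline\Phi$ for the Gaussian density and tail, and $H_j$ for the normalized Hermite polynomials. We use Gaussian Poincaré and hypercontractivity freely (O'Donnell, 2014).

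For standard normal $Z$, let $A_b=\mathbb E(Z-b)_+^2$. Put $\omega(b)=1+b$ for $b\ge0$ and $\omega(b)=1/(1+|b|)$ for $b<0$. The usual tail estimates give

$$\mathbb E(Z-b)_+^j\asymp\frac{\overline\Phi(b)}{\omega(b)^j}\quad(j=1,2,4),\qquad \phi(b)\lesssim\omega(b)\overline\Phi(b),\qquad -\frac{d}{db}\log A_b\asymp\omega(b).\tag{3}$$

The middle estimate is two-sided for $b\ge0$.

**A common form.** Let $\mathcal R(f_{w,b})=R(f_{w,b})+\mu\|w\|^2$, with $\mu=0$ in Theorem 1.1. Call a ReLU *allowed* if the task permits it as an output. Let $N$ be the benchmark value and $B=\mathbb EY^2$, so $N\le B\le1$. Under weight decay, $\mathcal R\le1$ forces $\|w\|\le W=\mu^{-1/2}$.

Fix a small absolute $\delta>0$. Constants in error bounds will not depend on it. Let $k$ be the least even integer at least $K/\delta$, and set

$$\gamma_0=\delta\gamma,\qquad n=N+\varepsilon/\gamma,\qquad T=c_0\sqrt k,$$

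with $c_0$ from Appendix B. In both tasks $K\gtrsim\gamma^{-1/2}$, so $T\gtrsim\gamma_0^{-1/4}$. Since $\varepsilon\le\gamma n\le\eta N+2\varepsilon$, it suffices to reach objective $N+O(\gamma_0n)$.

**Statistical queries and resources.** A query of tolerance $\tau$ returns the expectation of a $[-1,1]$-valued function within $\tau$. By Hölder's inequality, clipping a product $\psi\varphi$ at level $M$ changes its mean by at most $((\mathbb E\psi^2)^2\,\mathbb E\varphi^4/M)^{1/3}$. Each correlation below therefore needs one query, with inverse tolerance polynomial in these moments and the inverse accuracy. We count real arithmetic operations and treat eigenvectors and scalar Gaussian integrals as exact.

We use two results of Anonymous (2027): Theorem 1.1 there with $\eta=1$, and Lemma 3.3 there with an indicator weight.

**Fact 2.1.** *A deterministic SQ algorithm with $\mathrm{poly}(d,W,1/\varepsilon)$ resources returns a ReLU of risk at most $2\mathrm{OPT}_W+\varepsilon$.*

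**Fact 2.2.** *Given a queryable event $\mathcal E$ with $\mathbb P(\mathcal E)\ge s$ and $\alpha\in(0,1]$, a deterministic SQ algorithm with $\mathrm{poly}(d,1/s,1/\alpha)$ resources lists $O(s^{-1/2})$ points. For every event $\mathcal I\subseteq\mathcal E$ with $\mathbb P(\mathcal I\mid\mathcal E)\ge\alpha$, one listed point is within $C/\sqrt\alpha$ of $\mathbb E[X\mid\mathcal I]$.*

**The comparator.** A ReLU of risk at most one has bias at most two, and a sufficiently negative bias makes it close to zero. Hence a grid of $\mathrm{poly}(W,1/\varepsilon)$ norms and biases, together with zero, approximates every allowed ReLU with $\mathcal R\le1$. Rounding keeps the direction, does not increase the norm, and adds at most $\delta\varepsilon$ to $\mathcal R$.

Let $f$ be a rounded optimum. Constants on the grid and zero will always be candidates. We may therefore assume

$$f=a(v^TX-t)_+,\qquad 0<a\le W,\qquad \|v\|=1,\qquad \mathcal R(f)\le N+\delta\varepsilon\le n,\qquad B-R(f)\ge\gamma_0n.\tag{4}$$

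Write $A=\mathbb Ef^2$ and $p=\overline\Phi(t)$.

**Slices.** For a unit vector $z$ with $\rho=z^Tv\ge0$, write $v=\rho z+\sigma u$, where $u\perp z$ is a unit vector and $\sigma\ge0$. Put $Z=z^TX$, $G=u^TX$, and

$$f_g=a(\rho Z+\sigma g-t)_+,\qquad M(g)=\|f_g\|,\qquad \overline R=\int R(f_g)\phi(g)\,dg,\qquad V=\mathbb E\operatorname{Var}(f\mid Z).$$

Thus $M$ is nondecreasing and $\mathbb EM(G)^2=A$. We measure the angle on the scale of the activation tail:

$$x=\sigma\omega(t),\qquad \bar x=\min\{x,1\},\qquad \Gamma^2=\bar x^3A.$$

By (3), $a^2\sigma^2p\asymp x^2A$ and $a^2\sigma^3\phi(t)\lesssim x^3A$.

**Lemma 2.3.** *The slices satisfy the following.*

1. *For $g'\le g$, $M(g')\le M(g)\exp(-c\sigma\omega(t-\sigma g)(g-g'))$.*
2. *$V\asymp\operatorname{Var}M(G)\asymp\bar x^2A$.*
3. *If $x\le1$ and $\sigma\le1/2$, then $M(0)^2\gtrsim A$.*
4. *$V$ is nonincreasing in $\rho$, and $\|f-a(Z-t)_+\|^2\le2V$.*

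*Proof.* For $\rho>0$, $M(g)^2=a^2\rho^2A_b$ with $b=(t-\sigma g)/\rho$. Hence $(\log M)'\asymp\sigma\omega(b)/\rho\ge\sigma\omega(t-\sigma g)$. This proves item 1, with $\rho=0$ following by continuity.

Poincaré gives $V\le\min\{A,a^2\sigma^2p\}\lesssim\bar x^2A$. Also $\operatorname{Var}M(G)\le V$, since $|M(g)-M(g')|\le\|f_g-f_{g'}\|$. The value $M(0)$ is a median, so $\mathbb E(M(G)-M(0))^2\le2\operatorname{Var}M(G)$. On $G\le-1$, item 1 gives $M(0)-M(G)\gtrsim\bar xM(0)$. The last two bounds imply $\bar x^2A\lesssim\operatorname{Var}M(G)$, proving item 2.

For item 3, $A_{t/\rho}\ge A_t$ if $t\le0$. If $t>0$, then $t/\rho-t\le\sigma^2t$, and (3) gives $A_{t/\rho}\ge e^{-Cx^2}A_t$.

Finally, let $c_j$ be the Hermite coefficients of $a(\cdot-t)_+$. The two quantities in item 4 are $\sum_jc_j^2(1-\rho^{2j})$ and $2\sum_jc_j^2(1-\rho^j)$. □

## 3 Finding a Direction with Accurate Slices

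Call $z$ *good* if $\rho\ge0$, $V\le Cn$, and $x\le T/2$. Moving closer to $v$ preserves goodness. At a good direction, the residual $\xi=Y-a(Z-t)_+$ satisfies $\|\xi\|^2\lesssim n$. Since $\mathbb EM(G)^2=A$,

$$\overline R-R(f)=2\,\mathbb E\big[\xi\,(f-\mathbb E[f\mid Z])\big]\lesssim\sqrt{nV}.\tag{5}$$

In particular, $\overline R\lesssim n$. This section improves (5) for a suitable direction.

**Proposition 3.1.** *Within the resources of Theorem 1.1(a), one can list unit vectors, one of which is good and satisfies*

$$\overline R-R(f)\lesssim\frac{\sqrt n\,\Gamma}{k}+\gamma_0n.\tag{6}$$

We run the construction for every grid pair $(a,t)$. Runs with incorrect guesses are stopped at the resource bound of the correct one.

### 3.1 A Good Starting Direction

**Lemma 3.2.** *A list of $2^{\mathrm{poly}(1/\gamma)}\mathrm{poly}(W,1/\varepsilon)$ unit vectors containing a good one can be constructed deterministically. The inverse tolerance and the cost per vector are $\mathrm{poly}(d,W,1/\varepsilon)$.*

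Fact 2.1 controls $V$. Fact 2.2, refined by moments of degree twenty, gives $x\lesssim\gamma_0^{-1/5}$. Appendix A contains the proof.

### 3.2 Descent Along Residual Moments

Partition the range of $Z$ into polynomially many intervals of equal probability, so that

$$\mathbb E\operatorname{Var}(Z\mid\text{cell})\le\gamma_0^2\varepsilon/(W+1)^2.$$

Project $\xi_+$ and $\xi_-=(-\xi)_+$ onto the span of the products of cell indicators with Hermite polynomials of degrees $1,\dots,k$ on $z^\perp$. Estimate the projections by $P_\pm$, to $L^2$ error $\gamma_0\sqrt\varepsilon$. The number of normalized features and their fourth moments are $d^{O(k)}\mathrm{poly}(W,1/\varepsilon)$.

With gradients taken in $z^\perp$, form

$$\Sigma_z=\sum_\pm\mathbb E[\nabla P_\pm\nabla P_\pm^T].$$

At a good direction, $\operatorname{tr}\Sigma_z\le k\sum_\pm\|P_\pm\|^2\lesssim kn$.

**Lemma 3.3.** *From a good direction, one can generate $2^{\mathrm{poly}(1/\gamma)}\log(2+W/\varepsilon)$ directions, computing one matrix for each. One of them is good and has $V\lesssim\gamma_0^2n$ or $u^T\Sigma_zu\lesssim\gamma_0^2n$.*

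*Proof.* Put $r=\lceil k/\gamma_0^2\rceil$. If $\|z-v\|\le\gamma_0\sqrt\varepsilon/(W+1)$, the first alternative already holds. Otherwise guess $s\in\{2^{1/2-j}:j\ge0\}$ with $s/2\le\|z-v\|\le s$.

At each step, branch over keeping $z$ and replacing it by

$$\sqrt{1-h^2}\,z\pm hu_i,\qquad h=\frac{s}{2\sqrt r},$$

where $u_i$ ranges over the top $r$ eigenvectors of $\Sigma_z$, or all of them if there are fewer. Then multiply $s^2$ by $1-1/(8r)$.

If $u^T\Sigma_zu\le2\operatorname{tr}\Sigma_z/r$, the second alternative holds. Otherwise some retained eigenvector has $(u_i^Tu)^2\ge1/r$, because the other eigenvalues are at most $\operatorname{tr}\Sigma_z/r$.

If $\|z-v\|\le s/\sqrt2$, follow the branch that keeps $z$. If not, then $\sigma\ge s/2$, and the correctly signed step increases $\rho$ by at least $h\sigma/\sqrt r-3h^2/4\ge h^2/4$. Either way $z$ stays good, and $\|z-v\|\le s$ persists.

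After $O(r\log(T/\gamma_0))$ steps, $x$ is at most $\gamma_0/T$ times its initial value. That value was at most $T$ times the initial $\bar x$. Lemma 2.3(2) now gives $V\lesssim\gamma_0^2n$. □

### 3.3 One-Sided Approximation

Let $r_s(g)=(g-s)_+-\mathbb E(G-s)_+$. Appendix B proves the following.

**Lemma 3.4.** *For each real $s$, there are mean-zero polynomials $q_s^\pm$ of degree at most $k$ and a function $\mathrm{err}_s\ge0$ such that $q_s^--\mathrm{err}_s\le r_s\le q_s^++\mathrm{err}_s$ and*

$$\|q_s^\pm\|\lesssim\|r_s\|,\qquad \|\mathrm{err}_s\|^2\lesssim k^{-2}e^{-3s^2/4}+e^{-s^2/2}\mathbf 1_{|s|>T}.$$

*Proof of Proposition 3.1.* Take the direction supplied by Lemmas 3.2 and 3.3. If $V\lesssim\gamma_0^2n$, use (5). Otherwise $\sigma>0$ and $u^T\Sigma_zu\lesssim\gamma_0^2n$.

Let $\Pi$ project onto cell indicators times $H_j(G)$, for $1\le j\le k$. Since $\|\Pi P_\pm\|^2\le\mathbb E(\partial_uP_\pm)^2$, we have $\|\Pi\xi_\pm\|\lesssim\gamma_0\sqrt n$.

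Put $S=(t-\rho Z)/\sigma$, so that $f-\mathbb E[f\mid Z]=a\sigma r_S(G)$. Choose one representative in each cell, and let $\widetilde Z,\widetilde S$ be the resulting rounded variables. Rounding changes $a\sigma r_S(G)$ by at most $W\|Z-\widetilde Z\|$ in norm. Pointwise,

$$\xi\,r_{\widetilde S}(G)\le\xi_+q^+_{\widetilde S}(G)-\xi_-q^-_{\widetilde S}(G)+|\xi|\,\mathrm{err}_{\widetilde S}(G).$$

Both $q^\pm_{\widetilde S}(G)$ lie in the range of $\Pi$. Take expectations and apply Cauchy–Schwarz. Then average over representatives drawn from the conditional law of $Z$ in each cell, so that $\widetilde S$ has the law of $S$. With (5), this gives

$$\overline R-R(f)\lesssim\gamma_0n+\sqrt n\,\Big(\frac{a^2\sigma^2}{k^2}\,\mathbb Ee^{-3S^2/4}+a^2\sigma^2\,\mathbb E\big[e^{-S^2/2}\mathbf 1_{|S|>T}\big]\Big)^{1/2}.\tag{7}$$

Here $S\sim\mathcal N(t/\sigma,\rho^2/\sigma^2)$. Completing the square and using $x\le1+\sigma t_+$ yields

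$$a^2\sigma^2\,\mathbb Ee^{-3S^2/4}\le a^2\sigma^3e^{-t^2/2-\sigma^2t^2/6}\lesssim x^3e^{-\sigma^2t^2/6}A\lesssim\Gamma^2.$$

Weighting the law of $S$ by $e^{-S^2/2}$ gives $\sigma e^{-t^2/2}$ times the law $\mathcal N(\sigma t,\rho^2)$. If $\sigma|t|\le T/2$, the second term inside the root in (7) is therefore $O(x^3Ae^{-T^2/8})$. Otherwise goodness forces $t<-T/2$, and that term is at most $a^2\sigma^2e^{-T^2/8}\lesssim x^2Ae^{-T^2/8}$. Both bounds are $O(T^3e^{-T^2/8}V)=O(\gamma_0^2n)$. □

## 4 The Gain from Rescaling a Slice

Fix a good direction $z$. Let $N_z$ be the infimum of $\mathcal R$ over allowed ReLUs whose weight is a nonnegative multiple of $z$. Put

$$m^2=B-N_z,\qquad D(g)=\mathcal R(f_g)-N_z\ge0,\qquad D=\mathbb ED(G),$$

with $m\ge0$. Thus $D$ is the amount by which the best ReLU along $z$ beats the average slice.

**Proposition 4.1.** *In each task, with its own value of $K$,*

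$$D+\gamma n\gtrsim\sqrt n\,\Gamma/K.\tag{8}$$

### 4.1 A Norm Bound

*Proof of (8) for Theorem 1.1.* Put $\ell^2=\log(16/\lambda)>1$. By the arithmetic–geometric mean inequality, it suffices to show

$$D+\gamma n\gtrsim\lambda\ell^3\Gamma^2.\tag{9}$$

If $A\le\varepsilon$, this follows from $\Gamma^2\le\gamma n$. Assume $A>\varepsilon$. For $t\ge0$ we have $A\le W^2e^{-t^2/2}$, so $\omega(t)^2\lesssim\Lambda$ for either sign of $t$.

*Removing the labels.* The ReLU $\alpha f_g$ is allowed whenever $\alpha>0$ and $\alpha\rho\le1+\kappa$. Hence $2\mathbb EYf_g\le m^2/\alpha+\alpha M(g)^2$, and

$$D(g)\ge(1-1/\alpha)m^2+(1-\alpha)M(g)^2.$$

Also $m\le\|Y\|\le M(g)+\sqrt{R(f_g)}$. Define

$$\Upsilon(y)=\sup_{\alpha>0,\ \alpha\rho\le1+\kappa}\big\{(1-1/\alpha)m^2+(1-\alpha)y\big\}+\gamma(m-\sqrt y)_+^2,\qquad \Psi=\mathbb E\Upsilon(M(G)^2).$$

Then $\Psi\le D+\gamma\overline R\lesssim D+\gamma n$. We prove $\Psi\gtrsim\lambda\ell^3\Gamma^2$ for every $m\ge0$.

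*Reducing the angle.* The function $\Upsilon$ is convex, and $M(G)^2=\mathbb E[f^2\mid G]$. Decreasing $\sigma$ amounts to conditioning on a noisier copy of $G$, and it also shrinks the range of $\alpha$. By Jensen's inequality, it cannot increase $\Psi$.

Replace $\sigma$ by $\frac12\min\{\sigma,1/\omega(t)\}$, which halves $\bar x$. Now $x=\bar x$, and Lemma 2.3(3) gives $M(0)\gtrsim\sqrt A$.

Let $\vartheta=1-\rho/(1+\kappa)\ge(\kappa+\sigma^2)/4$. At $y=M^2$, take $\alpha=m/M$ if this is permitted, and $\alpha=1/(1-\vartheta)$ otherwise. The supremum is at least

$$(M-m)^2\quad\text{if }M\ge m,\qquad\qquad (m-M)\min\{m-M,\vartheta m\}\quad\text{if }M<m.\tag{10}$$

The case $m=0$ follows by letting $\alpha\to0$.

*Case 1: $\sigma\ell\ge1$.* Both expressions in (10) are at least $\vartheta(M-m)^2$. Thus $\Psi\gtrsim x^2A/\ell^2$, which suffices because $\lambda\ell^5\lesssim1$.

In the remaining cases $\sigma(\ell+1)\le2$. By Lemma 2.3(1), $\log M$ grows at rate at least $cx$ on $(-\infty,\ell+1]$.

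*Case 2: $m\le M(\ell)$.* The event $G\ge\ell+1$ gives $\Psi\gtrsim\overline\Phi(\ell+1)x^2A$. This suffices because $\overline\Phi(\ell+1)\gtrsim\ell^3e^{-\ell^2}\asymp\lambda\ell^3$.

*Case 3: $m>M(\ell)$.* Put $h=m-M(0)$. Then $h\gtrsim(e^{cx\ell}-1)\sqrt A$, so $h^2\gtrsim(x\ell)^3A$ and $mh\gtrsim x\ell A$. The event $G\le0$ gives

$$\Psi\gtrsim(\gamma+\kappa)h^2+\min\{h^2,\sigma^2mh\}\gtrsim\Big((\gamma+\kappa)\ell^3+\min\Big\{\ell^3,\frac{\ell}{\omega(t)^2}\Big\}\Big)x^3A.$$

Since $\omega(t)^2\lesssim\Lambda$ and $\ell^2\lesssim\log\Lambda$, the last minimum is at least $c\ell^3/(\Lambda\log\Lambda)$. This proves (9). □

### 4.2 Weight Decay

*Proof of (8) for Theorem 1.2.* Put $\ell^2=\log(16/\gamma)$, $P=\mu a^2\rho^2$, and $\widetilde M=\sqrt{M^2+P}$. Every multiple of a slice is allowed, so $\mathbb EYf_g\le m\widetilde M(g)$. Therefore

$$D(g)=m^2+\widetilde M(g)^2-2\mathbb EYf_g\ge(\widetilde M(g)-m)^2.\tag{11}$$

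Every nonnegative variable $U$ satisfies $\mathbb E(U-\|U\|)^2\le2\operatorname{Var}U$. Moreover,

$$\big|\widetilde M-\sqrt{A+P}\big|\ge\big|M-\sqrt A\big|\,\frac{\sqrt A}{\sqrt A+2\sqrt P}.$$

Together with Lemma 2.3(2), these give

$$D\ge\operatorname{Var}\widetilde M(G)\gtrsim\frac{\bar x^2A^2}{A+P}.\tag{12}$$

Small slices must also pay the penalty, and this bounds $P$. Use the equality in (11), together with $\mathbb EYf_g\le M(g)^2+M(g)\sqrt{R(f_g)}$ and $R(f_g)\le D(g)+N_z$. Since $N_z\le\overline R+P\lesssim n$, we get

$$P\lesssim D(g)+M(g)^2+M(g)\sqrt n.$$

Average over $g\le-\ell/2$, an event of probability at least $c\gamma^{1/6}$. On this event $M(g)\le\sqrt{2A}\,e^{-c\bar x\ell}$ by Lemma 2.3(1). Hence

$$A+P\lesssim A+\gamma^{-1/6}D+\sqrt{An}\,e^{-c\bar x\ell}.$$

If one of the first two terms is largest, (12) gives $D\gtrsim\gamma^{1/12}\Gamma^2$. Then $D+\gamma n\gtrsim\gamma^{13/24}\sqrt n\,\Gamma$, which implies (8) because $13/24<2/3$.

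If the third term is largest, use $e^{c\bar x\ell}\gtrsim(\bar x\ell)^{5/2}$ to obtain $D\gtrsim\ell^{5/2}\Gamma^3/\sqrt n$. Then

$$D+\gamma n\ge D^{1/3}(\gamma n)^{2/3}\gtrsim\gamma^{2/3}\ell^{5/6}\sqrt n\,\Gamma=\sqrt n\,\Gamma/K.\qquad\square$$

### 4.3 The Learner

**Algorithm 1** (both tasks).

1. For each grid pair $(a,t)$, construct the starting directions of Lemma 3.2.
2. From each starting direction, run the branching descent of Lemma 3.3.
3. Along every visited direction, list all allowed grid ReLUs. Include zero and the grid constants.
4. Estimate $\mathcal R(h)-B=\mathbb Eh^2-2\mathbb EYh+\mu\|w\|^2$ within $\delta\varepsilon$ for every candidate $h=f_{w,b}$. Return a minimizer of the estimates.

*Proof of the upper bounds in Theorems 1.1 and 1.2.* Take the direction from Proposition 3.1. Slicing does not increase the penalty, and $k\ge K/\delta$. By (6) and (8),

$$N_z\le\mathcal R(f)+(\overline R-R(f))-D\le\mathcal R(f)+C\delta(D+\gamma n)-D\le N+O(\gamma_0n)$$

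for small $\delta$. Rounding and selection add $O(\delta\varepsilon)$. Since $k=O(K)$, Lemmas 3.2 and 3.3 give the resource bounds. □

## 5 Matching SQ Lower Bounds

### 5.1 Hiding a Direction near the Kink

Let $Z=X_1$. Given $t,L\ge2$, define $\rho,\sigma>0$ by $\rho^2+\sigma^2=1$ and $\sigma/\rho=1/(Lt)$. For each unit vector $u$ orthogonal to the first axis, put

$$f^u=(\rho(Z-t)+\sigma u^TX)_+.$$

**Lemma 5.1.** *Fix a bounded function $y_0$, a number $\nu>0$, and an integer $k\ge1$. There are laws $\mathcal D_0$ and $\mathcal D_u$, with Gaussian inputs and risks $R_0,R_u$, that all have $B=\|y_0\|^2+\nu^2$ and satisfy the following.*

1. *Under $\mathcal D_0$, $\mathbb E[Y\mid X]=y_0(Z)$.*
2. *$R_u(f^u)\le R_0(f^u)-c\nu\sqrt{A_t}\,L^{-3/2}/k$.*
3. *Let $d$ be large, and let an algorithm make at most $2^{c\sqrt d}$ queries of tolerance at least $2d^{-k/8}$. For some $u$ and some valid oracle for $\mathcal D_u$, its output $h$ satisfies $R_u(h)\ge R_0(h)-4\nu d^{-k/8}\|h\|$ with probability at least $0.9$.*

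Appendix C gives the proof. It remains to choose $y_0$ so that $f^u$ is nearly optimal already under $\mathcal D_0$.

### 5.2 Flat Objectives

Let $F\ge0$ be smooth and supported on $|b-t|\le2/t$, and take $y_0=F''/\phi$. Integration by parts gives

$$\mathbb E[y_0(Z)(Z-b)_+]=\mathbb E[y_0(Z)(b-Z)_+]=F(b),\qquad \mathbb Ey_0(Z)=0.$$

Define the *gain* $\mathcal G(h)=B-\mathcal R_0(h)$. Constants have nonpositive gain. Wherever $F(b)>0$, the ReLU $(b-Z)_+$ has larger norm than $(Z-b)_+$. The gain of any ReLU on $\mathbb R^d$ is at most the average gain of its slices along the first axis. The best allowed gain is therefore

$$\mathcal G^*=\sup_{\alpha,b}\big\{2\alpha F(b)-\alpha^2(A_b+\mu)\big\},\tag{13}$$

where $\alpha\ge0$ ranges over the allowed norms. With $b=t-G/(Lt)$ and $G$ standard normal,

$$\mathcal G(f^u)=\mathbb E\big[2\rho F(b)-\rho^2(A_b+\mu)\big]-\mu\sigma^2.\tag{14}$$

By (3), $A_b\le A_te^{C|G|/L}$. So the event $|G|>L$ contributes at least $-C(A_t+\mu)e^{-L^2/4}$ to (14).

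Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and supported on $[-2,2]$. On $|b-t|\le2/t$, we have $A_b\asymp A_t$ and $\phi(b)\asymp t^3A_t$. The $j$th derivative of $A_b$ is $O(t^jA_t)$ there for $j\le2$. In particular,

$$|F''|\le Ht^2\quad\Longrightarrow\quad\|y_0\|^2\lesssim H^2/A_t.\tag{15}$$

We work in rescaled label units, where the additive error is $\varepsilon_1$. Multiplying labels and ReLUs by $\sqrt{\varepsilon/\varepsilon_1}$ restores the original units and leaves $\mu$ unchanged.

**Lemma 5.2.** *Under the lower-bound hypotheses of either theorem, the units and parameters can be chosen so that $f^u$ belongs to the benchmark class and*

$$\|y_0\|^2\le\nu^2=\frac{\varepsilon_1}{2\gamma},\qquad \mathcal G^*-\mathcal G(f^u)\le\varepsilon_1,\qquad \nu\sqrt{A_t}\,L^{-3/2}\gtrsim K\varepsilon_1.\tag{16}$$

*Proof for a norm bound.* Scale the bound to one, so $\varepsilon_1=\varepsilon/W^2$. Put $L^2=4\log(16/\lambda)$, and choose $t$ with $A_t=c_1\varepsilon_1/\lambda$ for a small constant $c_1$.

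Because $1/\lambda\le\Lambda\log\Lambda$ and $W^2/\varepsilon$ is large, $t\ge2$ and $t^2\gtrsim\Lambda$. Also $\lambda\log(16/\lambda)\ge1/\Lambda$, so $\sigma^2\lesssim\lambda$. Set

$$\Delta=A_{t-2/t},\qquad F(b)=\tfrac12\chi(t(b-t))\,(\Delta+A_b).$$

On the support, $A_b\le\Delta$. For $\alpha\le1+\kappa$, the expression in (13) is then at most

$$\alpha\Delta+\alpha(1-\alpha)A_b\le(1+\kappa)\Delta.$$

Off the support it is nonpositive. For $|G|\le L$, the integrand in (14) equals $\rho\Delta+\rho(1-\rho)A_b\ge\rho\Delta$. Hence

$$\mathcal G^*-\mathcal G(f^u)\lesssim(\kappa+\sigma^2+e^{-L^2/4})A_t\lesssim\lambda A_t=c_1\varepsilon_1.$$

By (15), $\|y_0\|^2\lesssim A_t\le c_1\varepsilon_1/\gamma$. A small $c_1$ gives the first two claims. Finally, $\nu\sqrt{A_t}L^{-3/2}\asymp\varepsilon_1/\sqrt{\gamma\lambda L^3}\asymp K\varepsilon_1$.

*Proof for weight decay.* Define $\theta$ and $L$ by $L=4\sqrt{\log\theta}$ and $\theta^3L^2=1/\gamma$. Since $\gamma$ is small and $\mu\le e^{-1/\gamma}$, some $t\ge\theta$ satisfies $\mu=\theta A_t$. Set

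$$m^2=A_t+\mu,\qquad F(b)=\chi(t(b-t))\,m\sqrt{A_b+\mu}.$$

Completing the square in (13) gives $\mathcal G^*\le m^2$. For $|G|\le L$, the integrand in (14) falls short of $m^2$ by

$$\big(m-\rho\sqrt{A_b+\mu}\big)^2\lesssim\frac{(A_b-A_t)^2}{\mu}+\mu\sigma^4\lesssim\frac{G^2A_t}{\theta L^2}+\mu\sigma^2.$$

It follows that

$$\mathcal G^*-\mathcal G(f^u)\lesssim\frac{A_t}{\theta L^2}+\mu\sigma^2+\mu e^{-L^2/4}\lesssim\frac{A_t}{\theta L^2}.$$

By (15), $\|y_0\|^2\lesssim\theta^2A_t=A_t/(\gamma\theta L^2)$. Taking $\varepsilon_1=CA_t/(\theta L^2)$ gives the first two claims. For the third,

$$\nu\sqrt{A_t}\,L^{-3/2}/\varepsilon_1\asymp\theta^2L^{1/2}=\gamma^{-2/3}L^{-5/6}\asymp K.\qquad\square$$

*Proof of the lower bounds in Theorems 1.1 and 1.2.* By (16), $B\le\varepsilon_1/\gamma$. In the original units, $\mathbb EY^2\le\varepsilon/\gamma\le1$, as required.

Choose $k=\lfloor cK\rfloor\ge1$ so that the improvement in Lemma 5.1(2) is at least $4\varepsilon_1$. The benchmark under $\mathcal D_u$ is then at most $B-\mathcal G^*-3\varepsilon_1$. The permitted excess is at most $\eta B+\varepsilon_1\le2\varepsilon_1$. A successful output $h$ must therefore satisfy

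$$\mathcal R_u(h)\le B-\mathcal G^*-\varepsilon_1\le\mathcal R_0(h)-\varepsilon_1.$$

It also has $R_u(h)\le B$, so $\|h\|\le2\sqrt B$. For large $d$, Lemma 5.1(3) bounds the success probability by $0.1$. □

## 6 Conclusion

The way a ReLU's norm is controlled changes the SQ complexity of fitting it. Up to the logarithms determined above, constant slack gives exponent $\eta^{-1/2}$, weight decay gives $\eta^{-2/3}$, and an exact bound gives $\eta^{-1}$. The gap comes from rare activations. Formula (1) shows that its full size is reached only when $W^2/\varepsilon$ is nearly exponential in $1/\eta$, and it gives the cost at every smaller scale.

Our tightness claims concern the power of $d$. We have not optimized the factor $2^{\mathrm{poly}(1/\gamma)}$, and the lower bound for weight decay is proved only for $\mu\le e^{-1/\gamma}$. It also remains open whether the same separations hold for general algorithms under a cryptographic assumption.

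## AI Use Statement

An AI system developed the proofs and wrote this manuscript. The proofs have not been refereed or formally verified.

## References

Anonymous. A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328, 2027.

I. Diakonikolas, D. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. *FOCS*, 2010.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

I. Diakonikolas, S. Goel, S. Karmalkar, A. Klivans, and M. Soltanolkotabi. Approximation schemes for ReLU regression. *COLT*, 2020.

I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021a.

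I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021b.

I. Diakonikolas, D. Kane, and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*, 2023.

I. Diakonikolas, G. Iakovidis, D. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv preprint, 2025a.

I. Diakonikolas, G. Iakovidis, D. Kane, and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475, 2025b.

A. Gollakota, A. Klivans, and P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*, 2023.

A. Guo and A. Vijayaraghavan. Agnostic learning of arbitrary ReLU activation under Gaussian marginals. *COLT*, 2025.

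W. S. Lee, P. Bartlett, and R. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 44(5), 1998.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. *ALT*, 2009.

S. Tikhonov and A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.

## A Starting Directions for Rare Activations

We prove Lemma 3.2. Include both signs of every direction, and assign an arbitrary direction to a zero vector.

The output $h$ of Fact 2.1 has $\|h-f\|^2\lesssim n$, so its direction has $V\lesssim n$. It suffices to list another direction with $x\lesssim\gamma_0^{-1/5}$. Whichever of the two is closer to $v$ satisfies both bounds, and is good for small $\delta$. If $t\le1$, every direction has $x\le2$, so assume $t>1$.

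**A label event.** By (4), $2\mathbb EYf-A=B-R(f)\ge\gamma_0B/2$. Hence $\mathbb EYf\ge\beta\sqrt{AB}$ with $\beta^2=\gamma_0/2$. Equation (4) also gives $B\ge\delta\varepsilon$ and $2\sqrt A\ge\delta\varepsilon$. Thus $p\ge A/W^2$ is inverse polynomial.

Guess a dyadic number $y\in[\frac14,\frac12]\cdot\beta\sqrt{B/p}$. Put $\mathcal E=\{Y>y\}$ and $\mathcal H=\{v^TX>t\}$. The complement of $\mathcal E$ contributes at most $y\sqrt{Ap}$ to $\mathbb EYf$. By (3), $\mathbb Ef^4\lesssim A^2/p$, so Hölder's inequality gives

$$\beta\sqrt{AB}/2\le\mathbb E[Yf\mathbf 1_{\mathcal E}]\lesssim\sqrt{AB}\,\big(\mathbb P(\mathcal E\cap\mathcal H)/p\big)^{1/4}.$$

Together with Chebyshev's inequality, this shows that $\alpha=c\gamma_0^2$ satisfies

$$\mathbb P(\mathcal E\cap\mathcal H)\ge\alpha p,\qquad \mathbb P(\mathcal E)\le p/\alpha.$$

Given $\mathcal H$, the component of $X$ orthogonal to $v$ is standard Gaussian. Let $\mathcal I\subseteq\mathcal H$ have probability at least $\alpha p/2$. Then $\mathbb E[X\mid\mathcal I]$ has component at least $t$ along $v$, and its orthogonal component has norm at most $\sqrt{2\log(2/\alpha)}$. Every subspace $U$ therefore satisfies

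$$t\operatorname{dist}(v,U)\le\operatorname{dist}(\mathbb E[X\mid\mathcal I],U)+\sqrt{2\log(2/\alpha)}.\tag{17}$$

Apply Fact 2.2 with mass ratio $\alpha^2$. By (17), one listed direction $z_0$ has $z_0^Tv\ge0$ and $t\operatorname{dist}(v,\mathbb Rz_0)\le Q:=C/\alpha$.

**Localization.** If $t\le3Q$, let $\mathcal H'$ be the whole space. Otherwise let $\mathcal H'=\{z_0^TX>t-2Q^2/t\}$. In both cases (3) gives $\mathbb P(\mathcal H')\le pe^{CQ^2}$. Decomposing $z_0$ along $v$ and $v^\perp$ gives $\mathbb P(\mathcal H\setminus\mathcal H')\le p\overline\Phi(Q)\le\alpha p/2$.

Put $\mathcal E'=\mathcal E\cap\mathcal H'$ and $\mathcal I=\mathcal E'\cap\mathcal H$. Then $\mathbb P(\mathcal I)\ge\alpha p/2$ and $\mathbb P(\mathcal I\mid\mathcal E')\ge\alpha^2/2$.

Given $\mathcal E'$, the component of $X$ in $z_0^\perp$ has a density $\pi$ relative to the Gaussian, with $\pi\le\mathbb P(\mathcal H')/\mathbb P(\mathcal E')\le e^{CQ^2}$. Let $q$ be the projection of $\pi$ onto degree at most $20$. Hölder and hypercontractivity with exponent $Q^2$ give $\|q\|^2=\mathbb E\pi q\lesssim Q^{20}\|q\|$.

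**Refinement.** Estimate $q$ by $\widehat q$ to $L^2$ error one, using $\mathrm{poly}(d,W,1/\varepsilon)$ resources. Let $U$ be spanned by $z_0$ and the eigenvectors of $\mathbb E\nabla\widehat q\,\nabla\widehat q^{\,T}$ with eigenvalue at least one. The trace bound gives $\dim U\lesssim Q^{40}$.

For a unit vector $w\perp U$ and $1\le j\le20$, we have $|\mathbb E[H_j(w^TX)\mid\mathcal E']|\le2$. Hence $\mathbb E[(w^TX)^{20}\mid\mathcal E']\lesssim1$, and $|\mathbb E[w^TX\mid\mathcal I]|\lesssim\alpha^{-1/10}$. By (17), $\operatorname{dist}(tv,U)\lesssim\gamma_0^{-1/5}$.

Finally, $\|tv-tz_0\|\le2Q$. Take a $1$-net of the ball in $U$ with center $tz_0$ and radius $2Q$. It has $2^{\mathrm{poly}(1/\gamma)}$ points, one of which is within $O(\gamma_0^{-1/5})$ of $tv$. That point's direction has $x\le2\sigma t\lesssim\gamma_0^{-1/5}$. □

## B One-Sided Polynomials

We prove Lemma 3.4. Since $r_s(g)=g+r_{-s}(-g)$, and $\|r_s\|\asymp1$ for $s\le0$, it suffices to treat $s\ge0$. Then $\|r_s\|^2\asymp\phi(s)/(1+s)^3$. For $s>T$, take $q_s^\pm=0$ and $\mathrm{err}_s=|r_s|$. Assume now that $0\le s\le T$.

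**Entire bounds.** Put $\beta=\max\{1,s/2\}$ and $h(y)=y_+e^{-\beta y}$. Its Fourier transform is $(\beta+i\zeta)^{-2}$. Obtain $h_T$ by multiplying this transform by $\chi(2\zeta/T)$, where $\chi$ is an even cutoff as in Section 5.2.

The discarded part of the transform has $L^1$ norm $O(1/T)$, and its second derivative has $L^1$ norm $O(T^{-3})$. Hence

$$|h(y)-h_T(y)|\lesssim\frac1{T(1+T^2y^2)}.$$

The function $b(y)=(\cosh1-\cos y)/(1+y^2)$ is entire of exponential type one. On the real line it is comparable to $(1+y^2)^{-1}$. With $y=g-s$, define

$$F_\pm(g)=e^{\beta y}\big[h_T(y)\pm CT^{-1}b(Ty)\big].$$

Then $F_-\le(g-s)_+\le F_+$. Using $\phi(s+y)=\phi(s)e^{-sy-y^2/2}$ and $0\le2\beta-s\le2$, we obtain

$$\mathbb E(F_+-F_-)\lesssim\frac{\phi(s)e^{(\beta-s)^2/2}}{T^2}\lesssim\frac{e^{-3s^2/8}}k,\qquad \|F_+-F_-\|^2\lesssim\frac{\phi(s)}{T^3}\lesssim\|r_s\|^2.\tag{18}$$

**Truncation.** Each bracket is bounded by an absolute constant on the real line and has exponential type at most $T$. Bernstein's inequality gives $|F_\pm^{(j)}(g)|\lesssim(2T)^je^{T|g|}$.

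Let $J_\pm$ be the Taylor polynomials of degree $k-1$ at zero, and put $\Xi(g)=(2e^2Tg/k)^k$. For $|g|\le k/T$, Taylor's theorem gives $|F_\pm-J_\pm|\lesssim\Xi$. For $|g|>k/T$, summing the coefficient bounds gives $|J_\pm|\lesssim\Xi$, and also $(g-s)_+\le\Xi$. Thus $p_\pm=J_\pm\pm C\Xi$ satisfy, everywhere,

$$p_-\le(g-s)_+\le p_+,\qquad p_+-p_-\le F_+-F_-+C'\Xi.$$

Since $\|G^k\|\le(2k)^{k/2}$, a small absolute $c_0$ makes $\|\Xi\|\le e^{-k}\lesssim\phi(s)/T^3$. The final bounds in (18) therefore hold for $p_+-p_-$ as well. Take $q_s^\pm=p_\pm-\mathbb Ep_\pm$, and let $\mathrm{err}_s$ be the constant $\mathbb E(p_+-p_-)$. □

## C The Hidden-Direction Family

We prove Lemma 5.1.

**A bounded function with vanishing moments.** For $|s|\le1$, we construct $\psi_s:\mathbb R\to[-1,1]$ that is orthogonal to all polynomials of degree below $k$ and satisfies

$$\mathbb E[\psi_s(G)(G-s)_+]\gtrsim1/k.\tag{19}$$

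Let $\Omega=C\sqrt k$. The Hermite coefficients of $\cos(\Omega(g-s))$ below degree $k$ have squared sum at most

$$\sum_{j<k}\Omega^{2j}e^{-\Omega^2}/j!\le2^ke^{-\Omega^2/2}.$$

By hypercontractivity, the Gram matrix of $H_0,\dots,H_{k-1}$ restricted to $|g|\le4\sqrt k$ is at least $I/2$. So there is a polynomial $\pi_s$ of degree below $k$, continuous in $s$ and of norm at most $2^{k/2}e^{-\Omega^2/4}$, for which

$$\psi_s(g)=-\tfrac12\cos(\Omega(g-s))+\pi_s(g)\mathbf 1_{|g|\le4\sqrt k}$$

has the required orthogonality. By Cramér's inequality $|H_j(g)|\le2e^{g^2/4}$, the correction is at most $\Omega^{-3}$ in absolute value when $C$ is large. Three integrations by parts give

$$\int_0^\infty y\,\phi(s+y)\cos(\Omega y)\,dy=-\phi(s)\Omega^{-2}+O(\Omega^{-3}),$$

which proves (19).

**The laws.** Put $S=Lt(t-Z)$, so that $f^u=\sigma(u^TX-S)_+$. Let $q=\mathbb P(|S|\le1)\asymp\phi(t)/(Lt)$, and set

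$$Y=y_0(Z)+\frac{\nu}{\sqrt q}\,\zeta\,\mathbf 1_{|S|\le1},\qquad \zeta\in\{-1,1\}.$$

Under $\mathcal D_0$, the sign $\zeta$ is uniform and independent of $X$. Under $\mathcal D_u$, its conditional mean on the band $|S|\le1$ is $\psi_S(u^TX)$. Since $\mathbb E\psi_s(G)=0$, all these laws have the stated second moment. Item 1 is immediate.

With $\Theta_u=q^{-1/2}\mathbf 1_{|S|\le1}\psi_S(u^TX)$, every $h\in L^2$ satisfies

$$R_u(h)=R_0(h)-2\nu\,\mathbb E[\Theta_uh].\tag{20}$$

By (19), $\mathbb E[\Theta_uf^u]\gtrsim\sigma\sqrt q/k$. Moreover, $\sigma^2q\asymp\phi(t)/(Lt)^3\asymp A_t/L^3$. This proves item 2.

**Counting.** Choose $2^{c'\sqrt d}$ unit vectors orthogonal to the first axis, with pairwise inner products at most $d^{-1/4}$ in absolute value. Random vectors have this property for small $c'$. Expanding in Hermite polynomials conditionally on $Z$ gives $\|\Theta_u\|\le1$ and $|\mathbb E\Theta_u\Theta_{u'}|\le d^{-k/4}$ for $u\ne u'$.

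Suppose $\|\varphi\|\le1$, and $r$ of these directions have $|\mathbb E\varphi\Theta_u|>2d^{-k/8}$. Summing them with signs and applying Cauchy–Schwarz gives $4r^2d^{-k/4}\le r+r^2d^{-k/4}$. Hence $r\le d^{k/4}$.

For any bounded query, the difference between its means under $\mathcal D_u$ and $\mathcal D_0$ equals $\sqrt q\,\mathbb E\varphi\Theta_u$. Here $\varphi(X)\in[-1,1]$ is half the difference between the query's values at the two possible labels.

Let the oracle answer with the $\mathcal D_0$ mean whenever that answer is valid. Fix the algorithm's random seed and follow its run on the $\mathcal D_0$ answers. Each answer is invalid for at most $d^{k/4}$ directions. By (20), the output violates the inequality in item 3 for at most $d^{k/4}$ more. For $c<c'$ and large $d$, these exceptions form less than a tenth of the family. Averaging over the seed proves item 3. □
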